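\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[numbers,compress]{natbib}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,graphicx}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}
\newcommand{\algo}{\textsc{Heavy-MLVI}}

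\title{Heavy-Tailed Returns in Reinforcement Learning with Function Approximation: Horizon-Optimal and Instance-Dependent Regret without Bounded Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing guarantees for reinforcement learning (RL) with linear function approximation allow heavy-tailed reward noise, but require bounded value functions. This excludes heavy tails that are created by the dynamics, such as a rare transition to a state of enormous value. We study linear MDPs in which the reward and the next state have a jointly linear law, and assume only that the total absolute reward of an episode has $(1+\epsilon)$-th moment at most $\nu^{1+\epsilon}$, where $\epsilon\in(0,1]$. We design a computationally efficient algorithm, \algo, whose regret is $\tilde O\big(\nu(\kappa d^2H)^{\frac{\epsilon}{1+\epsilon}}K^{\frac1{1+\epsilon}}\big)$ for every number of episodes $K$. Here $d$ is the feature dimension, $H$ is the horizon, and $\kappa\le d$ measures how many outcome laws are mutually separated. We prove a lower bound of the same form with constant $\kappa$. The dependence on $H$ and $K$ is therefore optimal, and so is the dependence on $d$ when $\kappa$ is bounded. For nonnegative rewards, the regret depends only on the mean and central moment of the return of the \emph{optimal} policy, and other policies need no $(1+\epsilon)$-th moment. Finally, we show that if only the mean rewards are linear, the same moment condition can force regret $\Omega(\nu\sqrt{dH}K^{\frac1{1+\epsilon}})$. For small $\epsilon$, heavy tails in the dynamics are thus polynomially cheaper than heavy tails in unstructured reward noise. The upper bounds rest on a multilevel decomposition of the value estimates and a counting lemma for their rare large jumps.
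\end{abstract}

\section{Introduction}\label{sec:intro}

Heavy tails in sequential decision making often come from where the system goes. A market enters a crash, or a visitor becomes a customer who spends a thousand times the average. The transition is rare, and the \emph{expected} future reward after it is huge. The value of the next state is then itself a heavy-tailed random variable.

\citet{huang2023} initiated the study of linear Markov decision processes (MDPs) whose rewards have only a $(1+\epsilon)$-th moment, building on \citet{li2023}. In their model the heavy tails lie in additive noise, and the sum of the mean rewards along every trajectory lies in a known interval $[0,\mathcal H]$. Learning the transitions therefore remains a light-tailed problem, and contributes only $\sqrt K$ to the regret.

Removing the bound $\mathcal H$ changes which part of a regret bound matters. Write $p=1+\epsilon$ and $q=(1+\epsilon)/\epsilon$. Truncating a return with unit $p$-th moment at level $M$ costs $KM^{1-p}$ over $K$ episodes. Regret bounds for values of range $M$ contain an additive term $NM$, usually regarded as lower order. Balancing the two gives $N^{1/q}K^{1/p}$, so the additive term determines the leading order. The bounds in \citep{huang2023,zhao2026} have $N\ge d^5H^3$. This leads to the following question:

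\begin{center}
\emph{How much regret is needed in RL with linear function approximation\\ when the only known scale is one moment of the return?}
\end{center}

We determine the dependence on $H$ and $K$, and bracket the dependence on $d$. Our contributions are as follows.
\begin{itemize}
\item We propose \algo{} (multilevel value iteration). It has the running time of LSVI-UCB \citep{jin2020} up to logarithms, and regret $\tilde O(\nu(\kappa d^2H)^{1/q}K^{1/p})$ for all $K\ge1$ (Theorem~\ref{thm:main}). Rewards may have either sign. The quantity $\kappa$ never exceeds $d$.
\item For nonnegative rewards, we prove an oracle inequality with no moment assumption (Theorem~\ref{thm:oracle}). It gives an instance-dependent regret bound whose main term involves only the central moment of the optimal policy's return (Corollary~\ref{cor:instance}).
\item We prove the lower bound $\Omega(\nu\min\{K,(d^2H)^{1/q}K^{1/p}\})$ on instances with $\kappa\le18$ (Theorem~\ref{thm:lower}).
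\item We show that some structure on the reward law is needed for such rates. If only the mean reward is linear, the regret can be $\Omega(\nu\min\{K,\sqrt{dH}K^{1/p}\})$ for large $d$, even with known deterministic transitions (Theorem~\ref{thm:noise}).
\end{itemize}

Table~\ref{tab:mdp} compares these results with earlier ones. We do not settle the worst-case dependence on $d$: when $\kappa$ is of order $d$, our upper and lower bounds differ by $d^{1/q}$.

Our main technique is to write each value estimate as a sum of $O(\log K)$ increments of earlier estimates, and to learn each increment from data collected after it is formed. No covering argument over value functions is needed. Two structural results show that these repeated restarts are cheap. A law of total entropy bounds the fluctuations of the increments by the optimistic regret itself, and a counting lemma shows that few increments have rare large jumps that matter.

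\begin{table}[t]
\caption{Regret bounds for time-inhomogeneous linear MDPs, up to logarithms. The quantities $\mathcal U^*,\mathcal V^*,\mathrm{Var}_K$ are moment terms defined in the cited works. The first three rows assume linear mean rewards, and the others use Definition~\ref{def:mdp}. $B$ and $\sigma$ are defined in Corollary~\ref{cor:instance}.}
\label{tab:mdp}
\centering
\resizebox{\linewidth}{!}{
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Algorithm} & \textbf{Regret} & \textbf{Heavy Tails?} & \textbf{Unbounded Values?}\\ \hline
LSVI-UCB++ \citep{he2023} & $d\sqrt{H^3K}+d^7H^8$ & No & No\\ \hline
VA-LSVI-UCB++ \citep{zhao2026} & $d\sqrt{H\,\mathrm{Var}_K}+d^5H^4$ & No & No\\ \hline
\textsc{Heavy-LSVI-UCB} \citep{huang2023} & $d\sqrt{H\mathcal U^*}K^{1/p}+d\sqrt{H\mathcal V^*K}+d^5H^3\mathcal H+\cdots$ & Yes & No\\ \hline
\algo{} (\textbf{Ours}) & $\nu(\kappa d^2H)^{1/q}K^{1/p}$ & Yes & Yes\\ \hline
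\algo, rewards $\ge0$ (\textbf{Ours}) & $\sigma(\kappa d^2H)^{1/q}K^{1/p}+\kappa d^2HB$ & Yes & Yes\\ \hline
Lower bound, $K\ge d^2H$ (\textbf{Ours}) & $\nu(d^2H)^{1/q}K^{1/p}$ & -- & --\\ \hline
\end{tabular}}
\end{table}

\paragraph{Road Map} Section~\ref{sec:related} discusses related work and Section~\ref{sec:pre} sets up the model. Section~\ref{sec:reg} presents the regression subroutine. Section~\ref{sec:mdp} contains the algorithm and the main results, and Section~\ref{sec:conclu} concludes. The longer proofs are in the Appendix.

\paragraph{Notations} Let $[t]=\{1,\dots,t\}$, $x\wedge y=\min\{x,y\}$ and $x_+=\max\{x,0\}$. We write $\|\cdot\|$ for the Euclidean or operator norm, and $x_{[0,1]}$ for $x_+\wedge1$. The letter $C$ denotes an absolute constant that may change between occurrences. For a confidence level $\delta\in(0,1)$, set
\[
n=\lceil\log_2K\rceil+1,\qquad \iota=n+\log(6HKn^2/\delta),\qquad \eta=2^{1-n}\le 1/K,\qquad \cB=\{\eta,2\eta,4\eta,\dots,1\}.
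\]
The notation $\tilde O$ hides powers of $\iota$, which we have not tried to optimize.

\section{Related Work}\label{sec:related}

\paragraph{RL with linear function approximation}
After the work of \citet{jin2020}, the leading term $d\sqrt{H^3K}$ of the lower bound in \citep{zhou2021} was attained by \citet{agarwal2023} and \citet{he2023}. Their bounds carry large additive terms. \citet{zhao2026} reduced the additive term to $d^5H^4$ for values in $[0,H]$. In tabular MDPs with bounded rewards, the optimal additive term was obtained by \citet{zhang2023}.

\paragraph{Heavy-tailed rewards in bandits and RL}
The bandit problem goes back to \citet{bubeck2013}. For linear bandits, \citet{tajdini2025} proved the upper bound $\tilde O(d^{1/2+1/q}K^{1/p})$ and the lower bound $\Omega(d^{2/q}K^{1/p})$. They also observed that the earlier lower bound $\Omega(dK^{1/p})$, on which the one in \citep{huang2023} is based, uses a moment that grows with $d$. Tabular MDPs with heavy-tailed feedback are studied in \citep{zhuang2021,chen2026,cassel2026}. The works closest to ours are \citep{li2023,huang2023}. They require bounded values and a linear model for a moment of the reward, and their instance-dependent terms involve all policies that are played.

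\paragraph{Techniques}
Our surrogate objective extends the exponential utility of risk-sensitive control \citep{howard1972,fei2021} to signed rewards. Our decomposition iterates the reference-advantage idea \citep{sidford2018,zhang2020} in the manner of multilevel Monte Carlo \citep{giles2008}, with monotone value estimates as in \citep{azar2017,he2023}. \citet{zhang2024} used low rank to bound the total variation of value functions across steps. The first case of our counting lemma is an analogue across episodes.

\section{Preliminaries}\label{sec:pre}

\subsection{Linear MDPs with Heavy-Tailed Returns}

The state space $\cS$ is measurable and the action space $\cA$ is finite. Each episode starts from a state $s_1$ drawn from a fixed unknown law. At step $h\in[H]$, the pair $x_h=(s_h,a_h)$ produces an \emph{outcome} $(R_h,s_{h+1})\sim\PP_h(\cdot|x_h)$. For a function $f$ of the outcome, $[\PP_hf](x)$ and $[\VV_hf](x)$ denote its mean and variance under $\PP_h(\cdot|x)$.

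Policies are deterministic and Markov. Let $Z=\sum_hR_h$ and $\bar Z=\sum_h|R_h|$. We write $V^\pi=\EE^\pi Z$ and $V^*=\sup_\pi V^\pi$. If $\pi^k$ is played in episode $k$, then $\mathrm{Regret}(K)=\sum_{k=1}^K(V^*-V^{\pi^k})$.

\begin{definition}[Linear outcomes]\label{def:mdp}
There are a known map $\phi:\cS\times\cA\to\RR^d$ with $\|\phi\|\le1$ and unknown $\RR^d$-valued measures $\mu_h$ on $\RR\times\cS$ such that $\PP_h(\cdot|x)=\dotp{\phi(x)}{\mu_h(\cdot)}$. Moreover, $\|\int f\,\mathrm d\mu_h\|\le\sqrt d$ whenever $|f|\le1$.
\end{definition}

\begin{assumption}[Heavy-tailed returns]\label{ass:moment}
For some known $\epsilon\in(0,1]$ and $\nu>0$, every policy $\pi$ satisfies $\EE^\pi\bar Z^{1+\epsilon}\le\nu^{1+\epsilon}$.
\end{assumption}

\begin{remark}
Definition~\ref{def:mdp} covers all tabular MDPs. It also covers every MDP with linear transitions whose reward is an unknown, possibly random, function of the next state. Assumption~\ref{ass:moment} places no bound on the value of an individual state. Our model and that of \citet{huang2023} are incomparable: they bound the values, but need only certain moments of the reward to be linear. They also allow arbitrary initial states.
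\end{remark}

\subsection{Separation Number}

\begin{definition}\label{def:kappa}
The \emph{separation number} $\kappa\ge1$ is the supremum of
\[
\sum_{i=1}^m\frac{[\PP_hg_i](x_i)}{[\PP_hG](x_i)}
\]
over all $h$, $m$, pairs $x_1,\dots,x_m$, and bounded functions $g_i\ge0$ and $G\ge\sum_ig_i$. Here $0/0=0$.
\end{definition}

\begin{proposition}\label{prop:kappa}
We have $\kappa\le d$. Suppose further that, for each $h$, the pairs can be split into $r$ classes such that $\PP_h(\cdot|x)\le\rho\,\PP_h(\cdot|x')$ for all $x,x'$ in the same class. Then $\kappa\le r\rho^2$.
\end{proposition}
\begin{proof}
The matrix with entries $[\PP_hg_j](x_i)/[\PP_hG](x_i)$ is nonnegative, has row sums at most $1$, and has rank at most $d$. Its eigenvalues lie in the unit disk and at most $d$ are nonzero, so its trace is at most $d$. For the second claim, replace each $x_i$ by a representative of its class. This changes each term by a factor of at most $\rho^2$, and the terms of one class then sum to at most $1$.
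\end{proof}

\section{Leverage-Weighted Regression}\label{sec:reg}

Our algorithm uses a regression subroutine that adapts to unknown variances. A guarantee of the order below was obtained with a multi-layer method by \citet{zhao2023}. We give a short single-layer version, which combines uncertainty weights \citep{he2022} with an argument of \citet{pinelis1994}.

\begin{definition}\label{def:reg}
In each round $t\le K$, a nonzero vector $\phi_t$ with $\|\phi_t\|\le1$ is revealed, followed by $y_t\in[0,1]$. Given $\phi_t$ and the past, $y_t$ has mean $\dotp{\phi_t}{w}$ and variance $\sigma_t^2$, where $\|w\|\le\sqrt d$. A round may be skipped, provided this is decided before $y_t$ is drawn. Skipped rounds are omitted from all sums.
\end{definition}

\begin{algorithm}[t]
\caption{Leverage-Weighted Regression}\label{algo:reg}
\begin{algorithmic}[1]
\FOR{$t=1,2,\dots$}
\STATE Set $\Sigma_t=\mathbf I+\sum_{i<t}\phi_i\phi_i^\top/u_i$ and $\hat w_t=\Sigma_t^{-1}\sum_{i<t}\phi_iy_i/u_i$.
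\STATE Set $S_t=\sum_{i<t}(y_i-L_i(\phi_i))^2$ and $\beta_t=\sqrt d+6\sqrt{\iota(S_t+\iota)}$.
\STATE Output the function $L_t(\phi)=\big(\dotp{\phi}{\hat w_t}-\beta_t\|\phi\|_{\Sigma_t^{-1}}\big)_{[0,1]}$.
\STATE Receive $(\phi_t,y_t)$ and set $u_t=\|\phi_t\|_{\Sigma_t^{-1}}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:reg}
With probability at least $1-(2n+2)e^{-\iota}$, Algorithm~\ref{algo:reg} satisfies $L_t(\phi)\le\dotp{\phi}{w}_+$ for all $t\le K$ and all $\phi$, and
\[
\sum_t\big(\dotp{\phi_t}{w}-L_t(\phi_t)\big)\le Cd\iota^{3/2}\sqrt{\sum\nolimits_t\sigma_t^2}+Cd^2\iota^3 .
\]
\end{theorem}
\begin{proof}
The weights give every noise term unit length in the current norm, so the radius depends only on the total variance. See Appendix~\ref{app:reg}.
\end{proof}

\section{Linear MDPs}\label{sec:mdp}

We first describe \algo{} (Algorithm~\ref{algo:mdp}), then give its computational cost and regret.

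\subsection{Algorithm Description}

\paragraph{A bounded surrogate for the return}
Fix a scale $M>0$, and let $\gamma(R)=e^{-|R|/M}$ and $c(R)=(1-\gamma(R))\ind\{R<0\}$. Along a trajectory, define
\[
\omega_h=\prod_{i<h}\gamma(R_i),\qquad X=\sum_{h=1}^H\omega_hc(R_h)+\tfrac12\omega_{H+1}\in[0,1].
\]
The algorithm minimizes the loss $J(\pi)=\EE^\pi X$. When $\bar Z$ is small compared with $M$, the variable $M(1-2X)$ is close to $Z$. For nonnegative rewards, $X=\frac12e^{-Z/M}$.

\paragraph{Monotone value estimates}
We keep optimistic estimates $Q_h^k$ and $U_h^k=\min_aQ_h^k(\cdot,a)$ of the optimal loss. They take values in $[0,1]$ and are nondecreasing in $k$. With $U_{H+1}^k=\frac12$, the regression targets are
\[
Y_h^k(R,s')=c(R)+\gamma(R)\,U_{h+1}^k(s')\quad(k\ge1),\qquad Y_h^0=0 .
\]
For an integer interval $A=(a,a']$, let $\Delta_{A,h}=Y_h^{a'}-Y_h^a\in[0,1]$.

\paragraph{Multilevel estimation of the targets}
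For $j\in[K]$, let $\tau$ be the largest power of two dividing $j$. We call $I=(j-\tau,j]$ a \emph{node}, with \emph{window} $W_I=\{j,\dots,j+\tau-1\}\cap[K]$. By the binary expansion of $k$, there are at most $n$ nodes with $k\in W_I$, and they partition $(0,k]$. Hence
\begin{equation}\label{eq:decomp}
Y_h^k=\sum_{I:\,k\in W_I}\Delta_{I,h}.
\end{equation}
The function $\Delta_{I,h}$ is fixed before $W_I$ begins. For every $b\in\cB$ we run a copy $(I,h,b)$ of Algorithm~\ref{algo:reg} during $W_I$, with target $(\Delta_{I,h}\wedge b)/b$. Let $L^k_{I,h,b}$ be its output before episode $k$, and set
\[
L^k_{I,h}(x)=\max_{b\in\cB}\ b\,L^k_{I,h,b}(\phi(x)).
\]
A copy with no data outputs $0$, so its target is not needed until its first sample arrives.

\begin{algorithm}[t]
\caption{\algo}\label{algo:mdp}
\begin{algorithmic}[1]
\REQUIRE Number of episodes $K$, confidence level $\delta$, scale $M$.
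\STATE Set $Q_h^0=0$ for all $h$.
\FOR{$k=1,\dots,K$}
\STATE Start the copies $(I,h,b)$ for the node $I$ with right endpoint $k$.
\STATE For all $h$, set $Q_h^k=\max\big\{Q_h^{k-1},\ 1\wedge\sum_{I:k\in W_I}L^k_{I,h}\big\}$ and $\pi_h^k(\cdot)=\arg\min_aQ_h^k(\cdot,a)$.
\FOR{$h=1,\dots,H$}
\STATE Draw $\chi_{k,h}\sim\mathrm{Bernoulli}\big(\prod_{i<h}\gamma(R_{k,i})\big)$.
\STATE Play $x_{k,h}=(s_{k,h},\pi_h^k(s_{k,h}))$ and observe $o=(R_{k,h},s_{k,h+1})$.
\STATE If $\chi_{k,h}=1$, give $\big(\phi(x_{k,h}),(\Delta_{I,h}(o)\wedge b)/b\big)$ to each copy $(I,h,b)$ with $k\in W_I$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Computational Complexity}

\begin{theorem}
\algo{} runs in time $\tilde O(d^2|\cA|HK^2)$.
\end{theorem}
\begin{proof}
At each step at most $n^2$ copies are updated, each in time $O(d^2)$ by the Sherman--Morrison formula. We store their outputs. One pass over the stored outputs computes $Q_h^j(s,a)$ for a given state $s$, all $a$ and all $j\le k$, in time $O(n^2d^2|\cA|K)$. One such pass per visited state gives the action and all the targets.
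\end{proof}

\subsection{Regret Bound}

All upper bounds assume Definition~\ref{def:mdp}. In each of them, $\kappa$ may be replaced throughout by any known upper bound, such as $d$.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:moment}, run \algo{} with $M=\nu(K/(\kappa d^2H))^{1/p}$. For every $K\ge1$, with probability at least $1-\delta$,
\[
\mathrm{Regret}(K)=\tilde O\Big(\nu\,(\kappa d^2H)^{\frac{\epsilon}{1+\epsilon}}K^{\frac1{1+\epsilon}}\Big).
\]
\end{theorem}
\begin{proof}
Appendix~\ref{app:core} bounds the regret in the loss $J$, and Appendix~\ref{app:main} transfers the bound to the return.
\end{proof}

For nonnegative rewards we can drop Assumption~\ref{ass:moment}. Let $\rho_M(\pi)=-M\log\EE^\pi e^{-Z/M}$ be the certainty equivalent of the return. It is always finite, and it increases to $V^\pi$ as $M\to\infty$.

\begin{theorem}[Oracle inequality]\label{thm:oracle}
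Suppose that all rewards are nonnegative. For every $M>0$ and $K\ge1$, with probability at least $1-\delta$,
\[
\sum_{k=1}^KV^{\pi^k}\ \ge\ K\min\Big\{\sup_\pi\rho_M(\pi),\,M\Big\}-\tilde O(\kappa d^2HM).
\]
\end{theorem}
\begin{proof}
A volatile policy is harder to learn from, but its mean exceeds its certainty equivalent by enough to pay for this. See Appendix~\ref{app:oracle}.
\end{proof}

\begin{corollary}[Instance-dependent regret]\label{cor:instance}
Suppose that rewards are nonnegative, that $V^*\le B$, and that some optimal policy $\pi^*$ satisfies $\EE^{\pi^*}|Z-V^*|^{1+\epsilon}\le\sigma^{1+\epsilon}$. Take $M=B+\sigma(K/(\kappa d^2H))^{1/p}$. With probability at least $1-\delta$,
\[
\mathrm{Regret}(K)=\tilde O\Big(\sigma\,(\kappa d^2H)^{\frac{\epsilon}{1+\epsilon}}K^{\frac1{1+\epsilon}}+\kappa d^2HB\Big).
\]
\end{corollary}
\begin{proof}
Under $\pi^*$, the variable $t=(Z-V^*)/M$ has mean zero and is at least $-1$. Since $e^{-t}\le1-t+|t|^p$ for $t\ge-1$, we have $V^*-\rho_M(\pi^*)=M\log\EE e^{-t}\le\sigma^pM^{1-p}$. Also $\rho_M(\pi^*)\le V^*\le M$. Now apply Theorem~\ref{thm:oracle}.
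\end{proof}

\begin{remark}
The number $B$ bounds only the optimal value averaged over the initial state. Individual states may have far larger values. If the optimal return is deterministic, the regret is polylogarithmic in $K$, however heavy the tails of the other policies are.
\end{remark}

The next result shows that Theorem~\ref{thm:main} is optimal in $H$ and $K$, and minimax optimal up to logarithms on the class $\kappa\le18$.

\begin{theorem}\label{thm:lower}
Let $d\ge4$ and $H,K\ge1$. For any algorithm there is an MDP with nonnegative rewards and $\kappa\le18$, satisfying Definition~\ref{def:mdp} and Assumption~\ref{ass:moment}, on which
\[
\EE\,\mathrm{Regret}(K)=\Omega\Big(\nu\min\big\{K,\ (d^2H)^{\frac{\epsilon}{1+\epsilon}}K^{\frac1{1+\epsilon}}\big\}\Big).
\]
\end{theorem}
\begin{proof}
We combine the chain of \citet{zhou2021} with the rare payoffs of \citep{bubeck2013,tajdini2025}. As in \citep{zhou2021,tajdini2025}, the number of actions is exponential in $d$. See Appendix~\ref{app:lower}.
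\end{proof}

Finally, we ask what happens when the transitions and the mean rewards are linear, but the reward noise is unstructured.

\begin{theorem}\label{thm:noise}
For each $\epsilon\in(0,1]$ there are constants $c_\epsilon,H_\epsilon>0$ with the following property. Let $H\ge H_\epsilon$, $d\ge2H^{\lceil q\rceil/2}$ and $K\ge1$. For any algorithm there is an MDP with $d$-dimensional features, known deterministic linear transitions and linear mean rewards, satisfying Assumption~\ref{ass:moment}, on which
\[
\EE\,\mathrm{Regret}(K)\ge c_\epsilon\,\nu\min\big\{K,\ \sqrt{dH}\,K^{\frac1{1+\epsilon}}\big\}.
\]
\end{theorem}
\begin{proof}
The factor $\sqrt d$ comes from nearly orthogonal features, as in lower bounds for misspecified models \citep{du2020,lattimore2020}. For the factor $\sqrt H$, we hide the reward along a route that uses about $\sqrt H$ of the steps. Every other route shares only a bounded number of these steps, so it can spend its whole moment budget on concealing them. See Appendix~\ref{app:noise}.
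\end{proof}

\begin{remark}
For $\epsilon<1/5$, even the worst-case factor $(d^3H)^{1/q}$ of Theorem~\ref{thm:main} is polynomially smaller than $\sqrt{dH}$ in both $d$ and $H$. Its exponents tend to zero with $\epsilon$, while those in Theorem~\ref{thm:noise} do not. \citet{huang2023} identified the rewards as the bottleneck in a model with light-tailed transitions. For these $\epsilon$, unstructured reward noise is more costly even than transitions that are equally heavy-tailed.
\end{remark}

\section{Conclusion}\label{sec:conclu}

We gave an efficient algorithm for linear MDPs that needs one moment of the return and no bound on the value functions. Its regret is optimal in the horizon and in the number of episodes. With nonnegative rewards, only the tail of the optimal policy matters. Three questions remain open. The first is whether the factor $\kappa^{1/q}$ can be removed. The second is whether the rate in Theorem~\ref{thm:noise} is attainable with polynomially many actions. The third is whether our bounds extend to adversarial initial states.

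\appendix

\section{Proof of Theorem~\ref{thm:reg}}\label{app:reg}

We use the following standard fact.

\begin{lemma}\label{lem:mult}
Let $z_t\in[0,1]$ be adapted, with conditional means $m_t$. Each of the inequalities
\[
\sum_{t\le T}m_t\le2\sum_{t\le T}z_t+2\iota,\qquad \sum_{t\le T}z_t\le2\sum_{t\le T}m_t+\iota
\]
holds for all $T$ simultaneously with probability at least $1-e^{-\iota}$.
\end{lemma}
\begin{proof}
On $[0,1]$ we have $e^{-z}\le1-z/2$ and $e^z\le1+2z$. Hence $\exp\sum(m_t/2-z_t)$ and $\exp\sum(z_t-2m_t)$ are supermartingales. Apply Ville's maximal inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
Let $\xi_t=y_t-\dotp{\phi_t}{w}$, $\Lambda_t=\sum_{i<t}\sigma_i^2$ and $v_t=\|\sum_{i<t}\phi_i\xi_i/u_i\|_{\Sigma_t^{-1}}$. Then $\|\hat w_t-w\|_{\Sigma_t}\le\sqrt d+v_t$.

\paragraph{Bound $v_t$.}
Since $\Sigma_{t+1}\succeq\Sigma_t$, we have $v_{t+1}\le\|a+\xi_te\|$. Here $a$ and $e=\Sigma_t^{-1/2}\phi_t/u_t$ are determined before $y_t$, with $\|a\|=v_t$ and $\|e\|=1$. Fix $\lambda\in(0,1]$, and let $r(z)=\|a+ze\|$ and $f=\cosh(\lambda r)$. The function $f$ is smooth. Where $r>0$ we have $|r'|\le1$ and $r''=(1-r'^2)/r$. Using $\sinh x\le x\cosh x$, we obtain
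\[
f''(z)\le\lambda^2f(z)\le\lambda^2e^{\lambda|z|}f(0).
\]
Taylor's formula and $e^x-1-x\le x^2$ on $[0,1]$ give $\EE f(\xi_t)\le(1+\lambda^2\sigma_t^2)f(0)$. Thus $\cosh(\lambda v_t)e^{-\lambda^2\Lambda_t}$ is a supermartingale.

With probability at least $1-2ne^{-\iota}$, it follows that $v_t\le\lambda\Lambda_t+\iota/\lambda$ for all $t$ and all $\lambda\in\cB$. Taking the largest $\lambda\in\cB$ that is at most $\sqrt{\iota/(\Lambda_t+\iota)}$ gives $v_t\le3\sqrt{\iota(\Lambda_t+\iota)}$.

\paragraph{Validity of the radius.}
Let $g_t=\dotp{\phi_t}{w}-L_t(\phi_t)$. The conditional mean of $(y_t-L_t(\phi_t))^2$ is $\sigma_t^2+g_t^2$. By Lemma~\ref{lem:mult}, with probability at least $1-2e^{-\iota}$,
\[
\Lambda_t\le2S_t+2\iota,\qquad S_t\le2\Lambda_t+2\sum_{i<t}g_i^2+\iota\qquad\text{for all }t.
\]
The first inequality gives $\|\hat w_t-w\|_{\Sigma_t}\le\beta_t$. This proves the first claim, and also shows that $0\le g_t\le1\wedge2\beta_tu_t$.

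\paragraph{Sum of the widths.}
From $u_t\ge\|\phi_t\|/\|\Sigma_t\|^{1/2}$ we get $\|\Sigma_{t+1}\|\le\|\Sigma_t\|+\|\Sigma_t\|^{1/2}$, and so $\|\Sigma_t\|\le t^2$. Moreover, $\det\Sigma_{t+1}=(1+u_t)\det\Sigma_t$ and $u_t\le1$. Therefore $\sum_tu_t\le2\log\det\Sigma_{K+1}\le4d\iota$. Writing $g=\sum_tg_t$ and $\Lambda=\sum_t\sigma_t^2$, we conclude that
\[
g\le8d\iota\big(\sqrt d+6\sqrt{2\iota(\Lambda+g+\iota)}\big).
\]
Solving for $g$ completes the proof.
\end{proof}

\section{Regret in the Surrogate Loss}\label{app:core}

For a sequence $U=(U_h)$ of $[0,1]$-valued functions with $U_{H+1}=\frac12$, write $Y_h[U]=c(R)+\gamma(R)U_{h+1}(s')$. For every policy $\pi$, telescoping gives
\begin{equation}\label{eq:tele}
\sum_h\EE^\pi\big[\omega_h\big([\PP_hY_h[U]](x_h)-U_h(s_h)\big)\big]=J(\pi)-\EE U_1(s_1).
\end{equation}
Let $U^\pi$ solve $U_h^\pi(s)=[\PP_hY_h[U^\pi]](s,\pi_h(s))$, and put $Y_h^\pi=Y_h[U^\pi]$. Define
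\[
\cV(\pi)=\sum_h\EE^\pi\big[\omega_h[\VV_hY_h^\pi](x_h)\big],\qquad \cV_K=\sum_k\cV(\pi^k),\qquad J^*=\inf_\pi J(\pi),\qquad N=\kappa d^2H\iota^{17}.
\]
This appendix proves the following result, which uses no moment assumption.

\begin{theorem}\label{thm:core}
With probability at least $1-\delta$, $\ \sum_k(J(\pi^k)-J^*)\le C\sqrt{N\cV_K}+CN$.
\end{theorem}

We abbreviate $\EE_{k,h}f=\EE^{\pi^k}[\omega_hf(x_h)]$. The expectation is over a fresh trajectory, with $\pi^k$ and $f$ held fixed. For $k>K$ we set $U^k=U^K$ and $Y^k=Y^K$.

\subsection{High-Probability Event}

\begin{lemma}\label{lem:event}
With probability at least $1-\delta$, the following hold for all nodes $I$, steps $h$ and $b\in\cB$. First, $L_{I,h}^k\le\PP_h\Delta_{I,h}$ for all $k\in W_I$. Second,
\begin{multline}\label{eq:node}
\sum_{k\in W_I}\EE_{k,h}\big[\PP_h\Delta_{I,h}-L^k_{I,h}\big]\le\sum_{k\in W_I}\EE_{k,h}\PP_h(\Delta_{I,h}-b)_+\\
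+Cd\iota^{3/2}\sqrt{\sum\nolimits_{k\in W_I}\EE_{k,h}\VV_h(\Delta_{I,h}\wedge b)}+Cd^2\iota^3b .
\end{multline}
\end{lemma}
\begin{proof}
Condition on the history before $W_I$. This fixes $f=(\Delta_{I,h}\wedge b)/b$, so Theorem~\ref{thm:reg} applies to the copy $(I,h,b)$ with $w=\int f\,\mathrm d\mu_h$. Next apply Lemma~\ref{lem:mult}, across episodes, to
\[
\chi_{k,h}\big(\PP_hf-L^k_{I,h,b}\circ\phi\big)_+(x_{k,h})\qquad\text{and}\qquad\chi_{k,h}[\VV_hf](x_{k,h}).
\]
Given the earlier episodes, their means are obtained by applying $\EE_{k,h}$ to the same functions. Hence the bound of Theorem~\ref{thm:reg} holds with these means in place of the realized values. Multiply it by $b$ and use $\Delta_{I,h}=bf+(\Delta_{I,h}-b)_+$. There are $HKn$ copies, and each fails with probability at most $(2n+4)e^{-\iota}\le6ne^{-\iota}$.
\end{proof}

The rest of the proof is deterministic on this event. In particular, $b$ in \eqref{eq:node} may be chosen with knowledge of the whole run. By \eqref{eq:decomp}, the monotonicity of $Y_h^k$ in $k$, and induction on $k$,
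\begin{equation}\label{eq:sub}
U_h^k(s)\le Q_h^k(s,a)\le[\PP_hY_h^k](s,a).
\end{equation}
Backward induction on $h$ then gives $U^k\le U^\pi$ for every policy $\pi$.

\subsection{A Law of Total Entropy}

On $[0,1]$, let $\psi(y)=(y+\eta)\log(1+y/\eta)-y$. Then $\psi(0)=0$, $0\le\psi'\le n$ and $\psi''(y)=1/(y+\eta)$. For a $[0,1]$-valued function $f$ of the outcome, define $\DD_hf=\PP_h\psi(f)-\psi(\PP_hf)$.

\begin{lemma}\label{lem:breg}
Let $b\in\cB$. At every pair $x$:
\begin{enumerate}
\item[(a)] $\VV_h(f\wedge b)\le4b\,\DD_hf$.
\item[(b)] If $\PP_hf\le b/4$, then $\PP_h(f\ind\{f>b\})\le8\,\DD_hf$.
\item[(c)] If $\PP_hf>b/4$, then $b\,\PP_h\ind\{f\le b/8\}\le160\,\DD_hf$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $m=\PP_hf$ and $D(y)=\int_m^y(y-z)\psi''(z)\,\mathrm dz\ge0$, so that $\DD_hf=\PP_hD(f)$. On $[0,b]$ we have $\psi''\ge1/(2b)$. Keeping only this part of the integral gives $D(y)\ge(y\wedge b-m\wedge b)^2/(4b)$, which proves (a).

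We also have $D(y)\ge(y-m)^2/(2\max\{y,m\}+2\eta)$. If $m\le b/4$ and $y>b$, this is at least $(3y/4)^2/(4y)\ge y/8$. If $m>b/4$ and $y\le b/8$, it is at least $(m/2)^2/(10m)\ge b/160$.
\end{proof}

\begin{lemma}\label{lem:entropy}
Let $U\le U'$ be two sequences as in \eqref{eq:tele}. Suppose that $U_h(s)\le[\PP_hY_h[U]](s,\pi_h(s))$ for all $s$ and $h$, and likewise for $U'$. Then
\[
\sum_h\EE^\pi\big[\omega_h[\DD_h(Y_h[U']-Y_h[U])](x_h)\big]\le n\big(J(\pi)-\EE U_1(s_1)\big).
\]
\end{lemma}
\begin{proof}
Let $F_h=U_h'(s_h)-U_h(s_h)$, $f_h=Y_h[U']-Y_h[U]$ and $g_h=[\PP_hY_h[U]](x_h)-U_h(s_h)\ge0$. Along the trajectory, $f_h=\gamma(R_h)F_{h+1}$. Convexity and $\psi(0)=0$ give $\omega_h\psi(f_h)\le\omega_{h+1}\psi(F_{h+1})$.

The hypothesis on $U'$ gives $[\PP_hf_h](x_h)\ge F_h-g_h$, and hence $\psi([\PP_hf_h](x_h))\ge\psi(F_h)-ng_h$. The $h$-th term of the sum is therefore at most
\[
\EE^\pi\big[\omega_{h+1}\psi(F_{h+1})-\omega_h\psi(F_h)+n\omega_hg_h\big].
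\]
Sum over $h$, and use $F_{H+1}=0$, $\psi\ge0$ and \eqref{eq:tele}.
\end{proof}

\subsection{Counting Increments with Large Jumps}

A \emph{dyadic interval} has the form $(i2^l,(i+1)2^l]$. We call the intervals $(2^m,2^{m+1}]$ \emph{epochs}. A node is a \emph{root} if its left endpoint is $0$, and \emph{inner} otherwise. An inner node $I$ lies in a single epoch, together with its window. Its \emph{ancestors} are the at most $n$ dyadic intervals that contain $I$ and lie in this epoch, including $I$ itself. Define
\[
\cE_{I,h}=\sum_{A\text{ ancestor of }I}\DD_h\Delta_{A,h}.
\]
Given $\lambda\ge1$, call an inner node $I$ \emph{$b$-bad} at step $h$ if some pair $x_I$ satisfies
\begin{equation}\label{eq:bad}
\cE_{I,h}(x_I)<\lambda\,b\,p_I,\qquad\text{where } p_I=\PP_h(\Delta_{I,h}>b\mid x_I).
\end{equation}

\begin{lemma}\label{lem:count}
For each $h$ and $b\in\cB$, at most $Cn^2\lambda^2\kappa/b$ inner nodes are $b$-bad.
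\end{lemma}
\begin{proof}
We drop $h$, and write $\PP^I$ for $\PP_h(\cdot|x_I)$. Increments are nonnegative and additive, so those over disjoint intervals sum to at most $1$. We divide the bad nodes into three cases.

\paragraph{Case 1: $\PP^I\Delta_I>b/4$.}
Fix the length of $I$, and apply Definition~\ref{def:kappa} with $g_I=\Delta_I$ and $G=1$. There are at most $4\kappa/b$ such nodes of each length.

\medskip
For every other bad node, let $B_I$ be its largest ancestor with $\PP^I\Delta_{B_I}\le b/4$. Define $T_B=\Delta_B\ind\{\Delta_B>b\}/b$. At each outcome, $T_B$ bounds the number of disjoint subintervals of $B$ whose increment exceeds $b$. By Lemma~\ref{lem:breg}(b) and \eqref{eq:bad},
\begin{equation}\label{eq:ahead}
\PP^IT_{B_I}\le8\lambda p_I.
\end{equation}

\paragraph{Case 2: $B_I$ is an epoch.}
Fix this epoch $B$ and the length of $I$. Apply Definition~\ref{def:kappa} with $g_I=\ind\{\Delta_I>b\}$ and $G=T_B$. By \eqref{eq:ahead}, each of these at most $n^2$ groups has at most $8\lambda\kappa$ nodes.

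\paragraph{Case 3: $B_I$ is not an epoch.}
Its dyadic parent $A_I$ is then an ancestor with $\PP^I\Delta_{A_I}>b/4$. Say that an interval $A$ \emph{moves} at an outcome $o$ if $\Delta_A(o)>b/8$. By Lemma~\ref{lem:breg}(c) and \eqref{eq:bad},
\begin{equation}\label{eq:behind}
\PP^I(A_I\text{ does not move})\le160\lambda p_I.
\end{equation}
By \eqref{eq:ahead} and Markov's inequality, the event $E_I=\{\Delta_I>b,\ T_{B_I}\le16\lambda\}$ has $\PP^I(E_I)\ge p_I/2$.

Fix the length of $I$, the length of $B_I$, and which half of $A_I$ equals $B_I$. This makes at most $2n^2$ groups, and we consider one of them. Within it, $A_I$ determines $B_I$, and distinct parents are disjoint. In particular, at most $8/b$ parents move at any outcome.

Keep each parent independently with probability $b/16$. Let $g_I(o)=1$ if $o\in E_I$, the parent $A_I$ is kept, and no other kept parent moves at $o$. Otherwise let $g_I(o)=0$. Taking the expectation over the kept set,
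\begin{equation}\label{eq:diag}
\EE\big[\PP^Ig_I\big]\ge\frac b{16}\Big(1-\frac8b\cdot\frac b{16}\Big)\frac{p_I}2=\frac{b\,p_I}{64}.
\end{equation}

Let $G=\sum_Ig_I$, and suppose $g_{I'}(o)=1$. Then $A_{I'}$ moves at $o$, and it is the only kept parent that does. All nonzero terms of $G(o)$ therefore have this parent, so $G(o)\le T_{B_{I'}}(o)\le16\lambda$. Consequently, whenever $A_I$ is kept,
\[
G\le T_{B_I}+16\lambda\,\ind\{A_I\text{ does not move}\}.
\]
By \eqref{eq:ahead} and \eqref{eq:behind}, this gives $\PP^IG\le C\lambda^2p_I$. If $A_I$ is not kept, then $g_I=0$. Definition~\ref{def:kappa} now yields $\sum_I\PP^Ig_I/p_I\le C\lambda^2\kappa$ for every kept set. Taking expectations and using \eqref{eq:diag}, the group has at most $C\lambda^2\kappa/b$ nodes.
\end{proof}

\begin{lemma}\label{lem:thresh}
There are thresholds $b_{I,h}\in\cB$, indexed by inner nodes and steps, such that
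\[
\PP_h(\Delta_{I,h}-b_{I,h})_+\le\frac{\cE_{I,h}}{8n^3}\quad\text{at every pair},\qquad\quad\sum_{I,h}b_{I,h}\le C\kappa Hn^{11}.
\]
\end{lemma}
\begin{proof}
Take $\lambda=8n^4$. Let $b_{I,h}$ be twice the largest $b\in\cB$ for which $I$ is $b$-bad at step $h$, or $\eta$ if there is none. No node is $1$-bad, so $b_{I,h}\in\cB$.

For $y\in[0,1]$ we have $(y-b_{I,h})_+\le\sum_{b\in\cB,\,b\ge b_{I,h}}b\,\ind\{y>b\}$. By the choice of $b_{I,h}$, each of these at most $n$ terms has mean at most $\cE_{I,h}/\lambda$. This proves the first claim. For the second, Lemma~\ref{lem:count} gives $\sum_Ib_{I,h}\le K\eta+\sum_{b\in\cB}2b\cdot Cn^2\lambda^2\kappa/b$ for each $h$.
\end{proof}

\subsection{Regret Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
Let $u^k=\EE U_1^k(s_1)$. This sequence is nondecreasing and at most $J^*$. It suffices to bound the optimistic regret $\cG=\sum_k(J(\pi^k)-u^k)$. Setting $\zeta_k=J(\pi^k)-u^{\lceil k/2\rceil}$, we have
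\begin{equation}\label{eq:lag}
\sum_k\zeta_k\le\sum_k(J(\pi^k)-J^*)+2\sum_k(J^*-u^k)\le2\cG.
\end{equation}
On our event, $\sum_{I:k\in W_I}L^k_{I,h}\le1$, so $Q_h^k$ is at least this sum. Since $\pi^k$ is greedy, \eqref{eq:tele} and \eqref{eq:decomp} give
\[
\cG=\sum_{k,h}\EE_{k,h}\big[\PP_hY_h^k-Q_h^k\big]\le\sum_{I,h}\sum_{k\in W_I}\EE_{k,h}\big[\PP_h\Delta_{I,h}-L^k_{I,h}\big].
\]

\paragraph{Root nodes.}
Let $I=(0,j]$ and $k\in W_I$, so that $j>k/2$ and $\Delta_{I,h}=Y_h^j$. Write $Y_h^j=Y_h^{\pi^k}-(Y_h^{\pi^k}-Y_h^j)$. Apply Lemma~\ref{lem:breg}(a) with $b=1$, and Lemma~\ref{lem:entropy} with $U=U^j$ and $U'=U^{\pi^k}$. This gives
\[
\sum_h\EE_{k,h}\VV_hY_h^j\le2\cV(\pi^k)+8n\zeta_k.
\]
There are at most $n$ roots, and their windows are disjoint. By \eqref{eq:node} with $b=1$, the Cauchy--Schwarz inequality and \eqref{eq:lag}, the roots contribute at most
\[
Cd\iota^{3/2}\sqrt{nH(\cV_K+n\cG)}+CnHd^2\iota^3.
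\]

\paragraph{Inner nodes.}
Let $k\in W_I$, and let $A=(a,a']$ be an ancestor of $I$. Since $A$ and $k$ lie in the same epoch, $a\ge k/2$. By \eqref{eq:sub}, Lemma~\ref{lem:entropy} applies to $U^a\le U^{a'}$ and gives $\sum_h\EE_{k,h}\DD_h\Delta_{A,h}\le n\zeta_k$. Each $k$ accounts for at most $n^2$ pairs $(I,A)$, so
\[
\sum_{I\text{ inner}}\ \sum_h\sum_{k\in W_I}\EE_{k,h}\cE_{I,h}\le2n^3\cG.
\]
Now use \eqref{eq:node} with $b=b_{I,h}$. By Lemma~\ref{lem:thresh}, the first terms on its right-hand side sum to at most $\cG/4$, and the last terms sum to at most $CN$. By Lemma~\ref{lem:breg}(a) and the Cauchy--Schwarz inequality, the middle terms sum to at most
\[
Cd\iota^{3/2}\sqrt{n^3\cG\sum\nolimits_{I,h}b_{I,h}}\le C\sqrt{N\cG}.
\]

\paragraph{Combining the bounds.}
We have shown that $\cG\le\cG/4+C\sqrt{N\cV_K}+C\sqrt{N\cG}+CN$. Solving for $\cG$ proves the theorem.
\end{proof}

\section{Proofs of the Upper Bounds in Section~\ref{sec:mdp}}

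\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
We bound the bias of the surrogate and the quantity $\cV(\pi)$.

\paragraph{Bias.}
We have $M(1-2X)=\sum_h\mathrm{sign}(R_h)\,y_h$, where $y_h=M\omega_h(1-\gamma(R_h))\in[0,|R_h|]$ and $\sum_hy_h=M(1-e^{-\bar Z/M})$. Hence
\[
|Z-M(1-2X)|\le\bar Z-M(1-e^{-\bar Z/M})\le\bar Z\wedge(\bar Z^2/M)\le\bar Z^pM^{1-p}.
\]
Consequently,
\begin{equation}\label{eq:bias}
\mathrm{Regret}(K)\le2M\sum_k(J(\pi^k)-J^*)+2K\nu^pM^{1-p}.
\end{equation}

\paragraph{Variance.}
The same identity gives $|1-2X|\le1\wedge(\bar Z/M)$, so $\mathrm{Var}^\pi(X)\le(\nu/M)^p/4$. The martingale $\sum_{i<h}\omega_ic(R_i)+\omega_hU_h^\pi(s_h)$ ends at $X$, and its increments are $\omega_h(Y_h^\pi-\PP_hY_h^\pi)$. Thus $\sum_h\EE^\pi[\omega_h^2\VV_hY_h^\pi]\le\mathrm{Var}^\pi(X)$.

Let $T$ be the first step with $\omega_T<1/e$. The steps $h<T$ contribute at most $e\,\mathrm{Var}^\pi(X)$ to $\cV(\pi)$. For the later steps, convexity gives $(Y_h^\pi)^2\le c(R_h)+\gamma(R_h)U^\pi_{h+1}(s_{h+1})^2$. Conditionally on the trajectory up to $x_h$, therefore,
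\[
\omega_h[\VV_hY_h^\pi](x_h)\le\EE\big[\omega_hc(R_h)+\omega_{h+1}U^\pi_{h+1}(s_{h+1})^2\big]-\omega_hU_h^\pi(s_h)^2.
\]
Sum over $h\ge T$ and use $\omega_hc(R_h)\le\omega_h-\omega_{h+1}$. These steps contribute at most
\[
\EE^\pi[\omega_T\ind\{T\le H\}]\le\Pr\nolimits^\pi(\bar Z>M)\le(\nu/M)^p.
\]
Altogether, $\cV(\pi)\le2(\nu/M)^p$.

\medskip
By Theorem~\ref{thm:core} and \eqref{eq:bias}, $\mathrm{Regret}(K)\le C(NM+K\nu^pM^{1-p})$. Substituting the value of $M$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:oracle}}\label{app:oracle}

\begin{proof}
Now $c(R_h)=0$. Let $W=2X=e^{-Z/M}$ and $f(y)=y\log y$. The process $X_h=\omega_hU_h^\pi(s_h)$ is a positive martingale with $X_{h+1}=\omega_hY_h^\pi$ and $X_{H+1}=X$. Since $f''\ge1$ on $(0,1]$, the conditional mean of $f(X_{h+1})-f(X_h)$ is
\[
\omega_h\big(\PP_hf(Y_h^\pi)-f(\PP_hY_h^\pi)\big)\ge\tfrac12\,\omega_h\VV_hY_h^\pi .
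\]
Summing over $h$ and using $\EE f(X_1)\ge f(\EE X)$, we get
\[
\cV(\pi)\le2\big(\EE f(X)-f(\EE X)\big)=\EE f(W)-f(\EE W)\le\log\EE W-\EE\log W=\frac{V^\pi-\rho_M(\pi)}M.
\]
The last inequality is Jensen's inequality for $-\log y-f(y)$, which is convex on $(0,1]$.

Let $r=\min\{\sup_\pi\rho_M(\pi),M\}$ and $u=e^{-r/M}=\max\{2J^*,1/e\}$. By the convexity of $-\log$,
\[
\rho_M(\pi)=-M\log(2J(\pi))\ge r-M\,\frac{2J(\pi)-u}{u}\ge r-2eM(J(\pi)-J^*).
\]
Combining the last two displays with Theorem~\ref{thm:core},
\[
\sum_kV^{\pi^k}\ge Kr+M\big(\cV_K-C\sqrt{N\cV_K}-CN\big)\ge Kr-CNM.\qedhere
\]
\end{proof}

\section{Proofs of the Lower Bounds}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
Let $m=d-2$, $\cA=\{\pm1\}^m$, $\alpha=\frac18\min\{1,Hm^2/K\}$ and $\Lambda=\nu(2\alpha)^{-1/p}$. There are two states, and each episode starts in state $0$. State $1$ is absorbing and pays nothing. An instance is indexed by $\theta=(\theta_h)_{h\in[H]}\in\{\pm1\}^{mH}$. From state $0$ at step $h$, action $a$ gives reward $\Lambda$ and next state $1$ with probability
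\[
p_h(a)=\frac\alpha H\Big(1+\frac{\dotp{a}{\theta_h}}{2m}\Big).
\]
Otherwise it gives reward $0$ and next state $0$.

\paragraph{The instances are admissible.}
Take $\phi(0,a)=(1,a/\sqrt m,0)/\sqrt2$ and $\phi(1,a)=(0,\dots,0,1)$. The outcome law is linear in these features, and $\|\int f\,\mathrm d\mu_h\|^2\le3+2\alpha^2\le d$ for $|f|\le1$. The outcome laws at state $0$ are within a factor $3$ of each other, so $\kappa\le18$ by Proposition~\ref{prop:kappa}. Finally, $\EE^\pi\bar Z^p\le\frac32\alpha\Lambda^p\le\nu^p$.

\paragraph{Regret.}
In each episode, the learner in effect chooses the actions $a_1,\dots,a_H$ to play while in state $0$. Their value is $\Lambda(1-\prod_h(1-p_h(a_h)))$. Its partial derivative in each $p_h$ is at least $\Lambda/2$, because the probabilities sum to at most $1/2$. The episode therefore has regret at least
\[
\frac{\Lambda\alpha}{2Hm}\sum_{h,i}\ind\{a_{h,i}\ne\theta_{h,i}\}.
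\]
Flipping one coordinate $\theta_{h,i}$ changes $p_h(a)$ by $\alpha/(Hm)$. Also $p_h(1-p_h)\ge\alpha/(4H)$. The Kullback--Leibler divergence between the two laws of the whole run is thus at most $4K\alpha/(Hm^2)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

For uniformly random $\theta$, each coordinate is therefore wrong with probability at least $1/4$ in every episode. The average regret is at least $K\Lambda\alpha/8\ge\nu K\alpha^{1/q}/16$, which is the claimed bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:noise}}\label{app:noise}

\begin{proof}
Let $j=\lceil q\rceil-1\ge1$. By Bertrand's postulate, there are primes $\ell$ and $r$ with
\[
\tfrac12\sqrt{H-1}\le\ell\le\sqrt{H-1},\qquad \tfrac12\sqrt{d/2}\le r\le\sqrt{d/2}.
\]
Choose $H_\epsilon$ so that $\ell,r>2j$. We use the polynomial designs of \citet{nisan1994}, identifying a polynomial with its graph. Two distinct polynomials of degree at most $j$ then share at most $j$ points.

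\paragraph{Construction.}
A \emph{route} $z$ is a polynomial of degree at most $j$ over $\mathbb F_\ell$. Identify the steps $2,\dots,\ell^2+1$ with $\mathbb F_\ell^2$, so that each route is a set of $\ell$ steps. An \emph{arm} $a$ is a polynomial of degree at most $j$ over $\mathbb F_r$. Let $v_a\in\RR^{r^2}$ be its indicator vector divided by $\sqrt r$. These are unit vectors, and $0\le\dotp{v_a}{v_{a'}}\le j/r$ for $a\ne a'$.

An action consists of a route and an arm. The route chosen at step $1$ is stored in the state, together with the step, and cannot be changed. On route $z$, arm $a$ at step $h$ has the feature $(e_z,\ind\{h\in z\}v_a)/\sqrt2$. The transitions are linear in these features, and the dimension is $\ell^{j+1}+r^2\le d$.

An instance is indexed by a route $z^*$ and an arm $a^*$. Its mean reward is the linear function
\[
\mu=\frac\zeta\ell\,\ind\{h\in z\cap z^*\}\dotp{v_a}{v_{a^*}},\qquad\text{where }\ \zeta=\min\Big\{1,\frac{\ell r}{j^2(32K)^{1/q}}\Big\}.
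\]
Let $b=1/\ell$ if $z=z^*$, and $b=1/j$ otherwise, so that $\mu\le b$. If $\mu=0$, the reward is $0$. If $\mu>0$, the reward is $(b/\mu)^{q-1}$ with probability $\mu^qb^{1-q}$, and $0$ otherwise. It then has mean $\mu$ and $p$-th moment $b$.

\paragraph{The moment condition.}
Route $z^*$ has at most $\ell$ steps with $\mu>0$, and any other route has at most $j$. Hence every policy has $\sum_h\EE R_h^p\le1$ and $\EE Z\le\zeta\le1$. The rewards along a fixed policy are independent and nonnegative, and $Z^p\le\sum_hR_h^p+\sum_hR_h(Z-R_h)^{p-1}$. So $\EE Z^p\le2$. Multiplying all rewards by $\nu/2$ at the end gives Assumption~\ref{ass:moment}.

\paragraph{Regret.}
Draw $(z^*,a^*)$ uniformly. Consider the \emph{null run}, in which the learner receives only zero rewards. It is independent of $(z^*,a^*)$. For a fixed route $z$, step $h\in z$ and arm $a$, we have $\Pr(h\in z^*)=1/\ell$. Since $j+1\ge q$,
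\[
\EE\big[\mu^qb^{1-q}\big]\le\Big(\frac\zeta\ell\Big)^q\Big(\Big(\frac jr\Big)^q+\frac1{r^{j+1}}\Big)\Big(\frac{j^{q-1}}\ell+\frac{\ell^{q-1}}{\ell^{j+1}}\Big)\le\frac4\ell\Big(\frac{j^2\zeta}{\ell r}\Big)^q\le\frac1{8K\ell}.
\]
The null run visits $K\ell$ such triples. So with probability at least $7/8$, the actual run has no nonzero reward and coincides with the null run.

In each episode of the null run, the mean rewards sum to at most $\zeta/\ell\le\zeta/3$ in expectation. In any episode they sum to at most $V^*=\zeta$. The average regret is therefore at least $K\zeta(1-\frac13-\frac18)\ge K\zeta/2$. Since $\ell r=\Omega(\sqrt{dH})$, rescaling the rewards proves the theorem.
\end{proof}

\end{document}
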